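# The Price of Strong Monotonicity in Axiomatic Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The unreliability of the Shapley value in ranking players has been traced to its linearity, which has prompted the design of nonlinear attribution methods. We show that giving up linearity is not enough. We measure a method by its *regret ratio*: its worst-case loss in normalized inclusion AUC, relative to the distance of the game from the additive games. For $n$ players, the best ratio among all strongly monotone methods is $\Theta(\sqrt n)$. Strong monotonicity is the axiom on which SHAP is founded. Our lower bound assumes nothing else, and the Shapley value matches it up to a constant. This axiom is the conjunction of marginality and coalitional monotonicity, which behave very differently. Marginality alone forces a ratio of $\Omega(n^{1/3})$, whereas coalitional monotonicity costs only a constant. We construct an explicit coalitionally monotone method with ratio at most $7$. It also satisfies consistency, equal treatment, monotonicity and translation invariance, and its Lipschitz constant is bounded independently of $n$.

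## 1 Introduction

The Shapley value has two classical justifications. Shapley (1953) derived it using linearity. Young (1985) derived it from symmetry, efficiency and *strong monotonicity*, which says that a player whose marginal contributions all rise should not lose credit. Lundberg and Lee (2017) based SHAP on the second justification.

In applications, attribution scores are often used to rank players, and the ranking is evaluated by the inclusion Area Under the Curve (AUC) (Petsiuk et al., 2018). Bilodeau et al. (2024), Wang et al. (2024) and Li et al. (2026a,b) proved that the Shapley value can be unreliable for this and related tasks. All four arguments use linearity. Li et al. (2026a) therefore dropped linearity and efficiency, and proposed methods based on additive approximation that retain four other axioms.

This leaves open whether a reliable nonlinear method can keep Young's axiom. Without efficiency, there are many nonlinear strongly monotone methods, such as the largest marginal contribution (Catav et al., 2021) or any quantile of the marginal contributions. Null-space arguments do not apply to them. Neither do the characterizations of Young (1985) and Khmelnitskaya (1999), which need efficiency. Even the weaker axiom of *coalitional monotonicity* is in doubt. It says that improving a coalition should not harm its members, and no selection from the core satisfies it (Young, 1985; Housman and Clark, 1998).

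**Our contributions.** We answer both questions in terms of the regret ratio defined in Section 3.

- Every strongly monotone method has ratio $\Omega(\sqrt n)$, and the Shapley value has ratio $O(\sqrt n)$ (Theorem 4.1). Under this axiom, nonlinearity gains at most a constant factor.
- Every method that scores each player from that player's marginal contributions alone has ratio $\Omega(n^{1/3})$ (Theorem 4.4).
- An explicit nonlinear method has ratio at most $7$, is coalitionally monotone, and satisfies the four axioms retained by Li et al. (2026a) (Theorem 4.5). An efficient, coalitionally monotone variant has ratio at most $14$ (Corollary 4.7).

The closest quantitative work is on approximate modularity. Chierichetti et al. (2015) and Feige et al. (2017) showed that polynomially many queries recover a nearly additive function only up to a factor of about $\sqrt n$. We borrow the truncated linear functions of their lower bounds. Query arguments do not apply in our setting, since a method may inspect all marginal contributions of a player with unlimited computation. Averaging over symmetric random instances was used against a different axiom, cross-monotonicity, by Immorlica et al. (2008). Kumabe and Yoshida (2024) obtained Lipschitz approximate-core allocations for matching and spanning tree games.

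## 2 Background

### 2.1 Notation

Let $\mathcal G_n$ be the set of utility functions $U\colon 2^{[n]}\to\mathbb R$. An attribution method $\phi$ assigns a vector $\phi(U)\in\mathbb R^n$ to each $U\in\mathcal G_n$. We identify $\mathbf x\in\mathbb R^n$ with the additive game $\mathbf x(S)=\sum_{i\in S}x_i$, and write

$$\Delta_iU(S)=U(S\cup i)-U(S\setminus i),\qquad \operatorname{osc}(U)=\max U-\min U,\qquad \delta(U)=\min_{\mathbf x}\operatorname{osc}(U-\mathbf x).$$

Thus $\delta(U)$ is twice the uniform distance from $U$ to the additive games with a bias term. Note that $\operatorname{osc}(\mathbf x)=\|\mathbf x\|_1$.

In the lower bounds, we encode $S$ by the sign vector $z$ with $z_i=1$ exactly when $i\in S$. Every function of $z$ decomposes uniquely as $F=E_iF+z_i\partial_iF$, where $E_iF$ and $\partial_iF=\Delta_iF/2$ do not depend on $z_i$. We put $\partial_I=\prod_{i\in I}\partial_i$ and $\operatorname{clip}_\lambda(t)=\max(-\lambda,\min(t,\lambda))$.

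### 2.2 Axioms in Cooperative Game Theory

We use the following axioms in the sense of Li et al. (2026a).

- **Consistency:** Adding a player whose marginal contribution is always $c$ gives that player the score $c$ and leaves the other scores unchanged.
- **Equal Treatment:** If exchanging $i$ and $j$ preserves $U$, then $\phi_i(U)=\phi_j(U)$.
- **Monotonicity:** $\Delta_iU\ge0$ implies $\phi_i(U)\ge0$, and $\Delta_iU\le0$ implies $\phi_i(U)\le0$.
- **Translation Invariance:** Adding a constant to $U$ does not change $\phi(U)$.
- **Efficiency:** The scores sum to $U([n])-U(\emptyset)$.

The next three compare two games on the same players. Inequalities between functions are pointwise.

- **Strong Monotonicity:** $\Delta_iU\ge\Delta_iV$ implies $\phi_i(U)\ge\phi_i(V)$.
- **Marginality:** $\Delta_iU=\Delta_iV$ implies $\phi_i(U)=\phi_i(V)$.
- **Coalitional Monotonicity:** If $U\ge V$, with equality on all sets not containing $i$, then $\phi_i(U)\ge\phi_i(V)$.

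Lundberg and Lee (2017) call the first of these "consistency". It implies the other two. Conversely, they together imply it, by passing through the game $S\mapsto V(S)+(U-V)(S\setminus i)$.

### 2.3 Semi-Values

Let $T_t$ contain each player independently with probability $t$, and put $\beta_i(t;U)=\mathbb E\,\Delta_iU(T_t)$. A semi-value is an average of $\boldsymbol\beta(t;U)$ over a distribution of $t$ (Dubey et al., 1981). Semi-values are linear and satisfy every axiom above except possibly efficiency. The uniform distribution gives the Shapley value $\phi^{\rm Shap}$. We will use

$$\sum_i\beta_i(t;U)=\frac{d}{dt}\mathbb E\,U(T_t),\qquad \|\boldsymbol\beta(t;U)\|_2\le\frac{\operatorname{osc}(U)}{2\sqrt{t(1-t)}}.\tag{1}$$

The identity is the chain rule. The bound is Bessel's inequality for the orthonormal variables $(\mathbf 1_{i\in T_t}-t)/\sqrt{t(1-t)}$.

## 3 Motivations

### 3.1 Evaluating Player Rankings

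For a ranking $\pi$, let $S_k(\pi)$ be its first $k$ players and let $\mathrm{AUC}(\pi;U)=\sum_{k=1}^nU(S_k(\pi))$. Let $\pi_\phi$ sort $\phi(U)$ in decreasing order, breaking ties by index. Define

$$\operatorname{Reg}(\phi;U)=\frac1n\Big[\max_\pi\mathrm{AUC}(\pi;U)-\mathrm{AUC}(\pi_\phi;U)\Big].$$

The **regret ratio** $R_n(\phi)$ is the infimum of all $C\geq 0$ such that $\operatorname{Reg}(\phi;U)\le C\,\delta(U)$ for every $U\in\mathcal G_n$. A bounded ratio is a modest requirement, since it asks for a good ranking only when the game has a good additive explanation.

**Lemma 3.1.** *We have $\operatorname{Reg}(\phi;U)\le\operatorname{osc}(U-\phi(U))$. If $\|\phi(U)-\mathbf x\|_1\le C\operatorname{osc}(U-\mathbf x)$ for all $U$ and $\mathbf x$, then $\operatorname{osc}(U-\phi(U))\le(C+1)\delta(U)$, and hence $R_n(\phi)\le C+1$.*

*Proof.* The set $S_k(\pi_\phi)$ has the largest total score among sets of size $k$. So $U(S_k(\pi))-U(S_k(\pi_\phi))\le\operatorname{osc}(U-\phi(U))$ for all $\pi$ and $k$. The second claim follows from the triangle inequality for $\operatorname{osc}$. ∎

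By linearity, (1) and Cauchy–Schwarz, the Shapley value satisfies the hypothesis with $C=\frac\pi2\sqrt n$. Therefore

$$R_n(\phi^{\rm Shap})\le1+\tfrac\pi2\sqrt n.\tag{2}$$

### 3.2 The Best Additive Approximation

The method $\phi^\infty$ of Li et al. (2026a) minimizes $\operatorname{osc}(U-\mathbf x)$, so its ratio is at most $1$. However, it can penalize a player for an improvement.

Let $n=4$ and $\mathcal P=\{\{1,2\},\{1,3\},\{2,3,4\},\{4\}\}$. Let $U$ equal $16$ on $\mathcal P$, $0$ on $\{\emptyset,[4]\}$, and $8$ elsewhere. Obtain $U'$ by raising the value of $\{2,3,4\}$ to $20$.

Each player lies in half the members of $\mathcal P$. Hence, for every $\mathbf x$, the mean residual on $\mathcal P$ exceeds that on $\{\emptyset,[4]\}$ by $16$ for $U$ and by $17$ for $U'$. These lower bounds on the oscillation are attained at

$$\phi^\infty(U)=(0,0,0,0),\qquad\phi^\infty(U')=(-3,2,2,-1).$$

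The minimizers are unique, because equality forces the residual to be constant on each of the two families. Player $4$ thus loses credit when one of its coalitions improves. The egalitarian least core, the other nonlinear baseline of Li et al. (2026a), violates coalitional monotonicity by Young's theorem. This raises the question of whether every reliable method must behave in this way.

## 4 Main Results

### 4.1 How Unreliable Are Strongly Monotone Methods

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*

$$c\sqrt n\ \le\ \inf_{\phi\text{ strongly monotone}}R_n(\phi)\ \le\ 1+\tfrac\pi2\sqrt n.$$

The lower bound comes from pairs of nearly additive games. A player is helpful in the additive approximation of the first game and harmful in that of the second, yet contributes at least as much to every coalition in the second.

**Lemma 4.2.** *Let $m<n$. Let $(\mathbf s,U)$ be a finitely supported random element of $\{\pm1\}^m\times\mathcal G_m$ with $\operatorname{osc}(U-\mathbf s)\le L$ always. Suppose that, for each $i\in[m]$, it can be coupled with an identically distributed $(\mathbf s',U')$ so that*

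$$\Pr\big[s_i=1,\ s'_i=-1,\ \Delta_iU\le\Delta_iU'\big]\ge q.\tag{3}$$

*Then every strongly monotone $\phi$ satisfies*

$$R_n(\phi)\ge\frac{q\,m(n-m)}{nL}-1.$$

*If (3) holds with $\Delta_iU=\Delta_iU'$, marginality suffices.*

*Proof.* Add null players $j=m+1,\dots,n$, with $s_j=0$. By marginality, $\phi_j(U)=\phi_j(0)$ is not random.

Fix $i\le m<j$. On the event in (3), $\phi_i(U)\le\phi_i(U')$. So either $i$ follows $j$ in the ranking for $U$ although $s_i=1$, or $i$ precedes $j$ in the ranking for $U'$ although $s'_i=-1$. The two pairs have the same law. Hence the ranking for $U$ misorders $i$ and $j$, relative to $\mathbf s$, with probability at least $q$.

Some outcome therefore has at least $qm(n-m)$ misordered pairs. Sort its ranking by adjacent swaps of misordered pairs. Each swap raises $\mathrm{AUC}(\cdot\,;\mathbf s)$ by at least $1$. Replacing $\mathbf s$ by $U$ changes a difference of two AUC values by at most $nL$. Thus $\operatorname{Reg}(\phi;U)\ge qm(n-m)/n-L$, while $\delta(U)\le L$. ∎

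**Proposition 4.3.** *For all sufficiently large $m$, the hypothesis of Lemma 4.2 can be met with $L=25000\sqrt m$ and $q=\frac12-2^{1-m}$.*

Taking $m=\lfloor n/2\rfloor$ and using (2) proves Theorem 4.1. Moreover, one distribution defeats all strongly monotone methods. Its games are additive up to relative error $O(n^{-1/2})$, yet each such method orders an active player against a null player essentially no better than a coin flip.

Proposition 4.3 is proved in Appendix A. We place a game at every vertex of an $m$-regular tree, with one incident edge for each player. Each game is an additive game minus a bounded correction, and each edge requires the corrections at its ends to have a large enough combined slope. A truncated linear function supplies this slope at most coalitions. Further rounds, of geometrically decreasing cost, repair the remaining ones.

### 4.2 A Pathological Example Induced by Marginality

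A shorter construction gives a polynomial lower bound with no monotonicity assumption.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every method satisfying marginality has $R_n(\phi)\ge c\,n^{1/3}$.*

*Proof.* Let $m\le n/2$ be the largest integer such that $m+1$ is a power of two. Delete the all-one column of the Sylvester Hadamard matrix of order $m+1$. List its rows in uniformly random order as $\mathbf s^0,\dots,\mathbf s^m\in\{\pm1\}^m$. The columns are orthogonal, so $\sum_j\langle\mathbf s^j,z\rangle^2=m(m+1)$ for every $z$. With $\lambda=m^{2/3}+2$, define

$$F_j(z)=\langle\mathbf s^j,z\rangle-\operatorname{clip}_\lambda\langle\mathbf s^j,z\rangle,\qquad 2U=F_0+\sum_{j=1}^mz_j\,\partial_jF_j .$$

We have $|\partial_jF_j|\le1$, and $\partial_jF_j(z)=0$ unless $|\langle\mathbf s^j,z\rangle|>m^{2/3}$. For a given $z$, this happens for at most $2m^{2/3}$ indices. Hence $|2U(z)-\langle\mathbf s^0,z\rangle|\le5m^{2/3}$, which gives $\operatorname{osc}(U-\mathbf s^0)\le5m^{2/3}$. On the other hand,

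$$\Delta_iU=\partial_iF_0+\partial_iF_i+\sum_{j\in[m]\setminus i}z_j\,\partial_i\partial_jF_j$$

is unchanged when $\mathbf s^0$ and $\mathbf s^i$ are exchanged. The exchange preserves the law of the list. Each column is balanced, so $\Pr[s^0_i=1,\,s^i_i=-1]\ge1/4$. Apply Lemma 4.2 with $q=1/4$ and $L=5m^{2/3}$. ∎

### 4.3 A Reliable Nonlinear Attribution Method

A bounded ratio therefore requires giving up marginality. We now show that the other half of strong monotonicity can be kept. For $T\subseteq[n]$, define

$$\widehat U(T)=2\max\Big\{\mathbb E\,U(\mathbf S)\ :\ \mathbf S\text{ a random subset of }T,\ \ \Pr[j\in\mathbf S]=\tfrac12\text{ for all }j\in T\Big\}.$$

This is twice the best average utility that $T$ can achieve when each member participates half of the time. Equivalently, it is twice the concave closure of $U$ (see Calinescu et al., 2007) at $\frac12\mathbf 1_T$. Our method is a semi-value of this transformed game:

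$$\psi(U)=\int_0^13t^2\,\boldsymbol\beta(t;\widehat U)\,dt.$$

**Theorem 4.5.** *The method $\psi$ satisfies coalitional monotonicity, consistency, equal treatment, monotonicity and translation invariance. For all $n$, all $U,V\in\mathcal G_n$ and all $\mathbf x\in\mathbb R^n$,*

$$\|\psi(U)-\mathbf x\|_1\le6\operatorname{osc}(U-\mathbf x),\qquad\|\psi(U)-\psi(V)\|_2\le\tfrac{9\pi}4\|U-V\|_\infty .$$

*In particular, $R_n(\psi)\le7$.*

The transformation is useful because it bounds the sum of the negative marginal contributions.

**Lemma 4.6.** *If $U\ge0$ and $J\subseteq T$, then $-\sum_{i\in J}\Delta_i\widehat U(T)\le\widehat U(T)$.*

*Proof.* Let $k=|J|\geq 1$. Mix $k+1$ distributions with equal weights: an optimal one for each $T\setminus i$ with $i\in J$, and the uniform distribution on $\{J,T\}$. A player of $J$ appears with probability $(\frac{k-1}2+1)/(k+1)=\frac12$. Each player of $T\setminus J$ also appears with probability $\frac12$. The mixture is thus feasible for $T$, and $U\ge0$ gives $(k+1)\widehat U(T)\ge\sum_{i\in J}\widehat U(T\setminus i)$. ∎

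*Proof of Theorem 4.5.*

**Axioms.** Semi-values satisfy all five axioms, so it suffices to check that their hypotheses pass from $U$ to $\widehat U$.

- If $U\ge V$ with equality on sets not containing $i$, the same holds for $\widehat U$ and $\widehat V$.
- Symmetries of $U$ are symmetries of $\widehat U$, and adding a constant $b$ to $U$ adds $2b$ to $\widehat U$.
- Let $i\notin T$. Adding $i$ independently with probability $\frac12$ turns a feasible distribution for $T$ into one for $T\cup i$. Deleting $i$ does the reverse. Hence $\min\Delta_iU\le\Delta_i\widehat U(T)\le\max\Delta_iU$, which gives monotonicity. It also gives consistency, since $\widehat U(T)$ depends only on subsets of $T$.

**Approximation.** We have $\widehat{U+\mathbf x}=\widehat U+\mathbf x$, so $\psi(U+\mathbf x)=\psi(U)+\mathbf x$. We may therefore assume $\mathbf x=0$ and $0\le U\le\operatorname{osc}(U)$. Put $g(t)=\mathbb E\,\widehat U(T_t)$. Fix $t\in(0,1)$ and let $J=\{i:\beta_i(t;\widehat U)<0\}$. Applying Lemma 4.6 to $J\cap T_t\subseteq T_t$ and taking expectations gives

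$$-t\sum_{i\in J}\beta_i(t;\widehat U)\le g(t).$$

By (1), $\|\boldsymbol\beta(t;\widehat U)\|_1\le g'(t)+2g(t)/t$. Therefore

$$\|\psi(U)\|_1\le3\int_0^1\big(t^2g(t)\big)'\,dt=3\widehat U([n])\le6\operatorname{osc}(U).$$

Lemma 3.1 gives $R_n(\psi)\le7$.

**Stability.** The definition gives $\|\widehat U-\widehat V\|_\infty\le2\|U-V\|_\infty$. Apply (1) to $\widehat U-\widehat V$ and use $\int_0^13t^2/\sqrt{t(1-t)}\,dt=9\pi/8$. ∎

### 4.4 Restoring Efficiency

Young's impossibility theorem concerns efficient methods. It disappears once the core constraints are relaxed by a constant multiple of $\delta(U)$.

**Corollary 4.7.** *There is a method $\bar\psi$ satisfying efficiency, coalitional monotonicity, equal treatment and translation invariance such that $\operatorname{osc}(U-\bar\psi(U))\le14\,\delta(U)$. Hence $R_n(\bar\psi)\le14$, and every coalition $S$ receives at least $U(S)-U(\emptyset)-14\,\delta(U)$.*

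*Proof.* For each $j$, form a vector $\mathbf y^j$ as follows. Score the players in $[n]\setminus j$ by applying $\psi$ to the restriction of $U$ to those players. Give $j$ what remains of $U([n])-U(\emptyset)$. Let $\bar\psi(U)=\frac1n\sum_j\mathbf y^j$. Efficiency, equal treatment and translation invariance are immediate.

Suppose utilities of sets containing $i$ increase. For $j\ne i$, Theorem 4.5 shows that $y^j_i$ does not decrease. Nor does $y^i_i$, since the restriction to $[n]\setminus i$ is unchanged.

Finally, let $\omega=\operatorname{osc}(U-\mathbf x)$. Then $\sum_{i\ne j}|y^j_i-x_i|\le6\omega$, and consequently $|y^j_j-x_j|\le7\omega$. Apply Lemma 3.1 with $C=13$. ∎

## 5 Conclusion

Under strong monotonicity, no nonlinear method improves on the regret ratio of the Shapley value by more than a constant factor. Marginality alone already rules out a bounded ratio. Once it is dropped, a bounded ratio is compatible with coalitional monotonicity, stability, and the four axioms of Li et al. (2026a).

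Our results concern the worst case. The constants in Theorem 4.1, including the threshold on $n$, are not of practical size. Computing $\psi$ from its definition takes exponential time, and any method with its approximation guarantee needs superpolynomially many evaluations (Chierichetti et al., 2015; Feige et al., 2017).

We leave two questions open. The first is the optimal ratio under marginality alone, whose order lies between $n^{1/3}$ and $n^{1/2}$. The second is whether a bounded ratio is compatible with consistency, efficiency and coalitional monotonicity simultaneously.

## References

- Bilodeau, B., Jaques, N., Koh, P. W., and Kim, B. (2024). Impossibility theorems for feature attribution. *PNAS* 121(2).
- Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.
- Catav, A., et al. (2021). Marginal contribution feature importance: an axiomatic approach for explaining data. *ICML*.
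- Chierichetti, F., Das, A., Dasgupta, A., and Kumar, R. (2015). Approximate modularity. *FOCS*.
- Dubey, P., Neyman, A., and Weber, R. J. (1981). Value theory without efficiency. *Mathematics of Operations Research* 6(1).
- Feige, U., Feldman, M., and Talgam-Cohen, I. (2017). Approximate modularity revisited. *STOC*. arXiv:1612.02034.
- Housman, D., and Clark, L. (1998). Core and monotonic allocation methods. *International Journal of Game Theory* 27.
- Immorlica, N., Mahdian, M., and Mirrokni, V. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms* 4(2).
- Khmelnitskaya, A. B. (1999). Marginalist and efficient values for TU games. *Mathematical Social Sciences* 38.
- Kumabe, S., and Yoshida, Y. (2024). Lipschitz continuous allocations for optimization games. arXiv:2405.11889.
- Li, W., Liu, Z., Yu, Y., and Low, B. K. H. (2026a). Nonlinear axiomatic attribution for cooperative games. *UAI*. arXiv:2607.09869.
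- Li, W., Yu, Y., and Low, B. K. H. (2026b). TreeGrad-Ranker: feature ranking via $O(L)$-time gradients for decision trees. *ICLR*. arXiv:2602.11623.
- Lundberg, S. M., and Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Petsiuk, V., Das, A., and Saenko, K. (2018). RISE: randomized input sampling for explanation of black-box models. *BMVC*.
- Shapley, L. S. (1953). A value for $n$-person games. *Annals of Mathematics Studies* 28.
- Spencer, J. (1985). Six standard deviations suffice. *Transactions of the AMS* 289.
- Wang, J. T., Yang, T., Zou, J., Kwon, Y., and Jia, R. (2024). Rethinking Data Shapley for data selection tasks: misleads and merits. *ICML*.
- Young, H. P. (1985). Monotonic solutions of cooperative games. *International Journal of Game Theory* 14.

## Appendix A: Proof of Proposition 4.3

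Throughout, $m$ is sufficiently large, $z\in\{\pm1\}^m$, and $\operatorname{dist}$ is Hamming distance. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The only external result we need is hypercontractivity (O'Donnell, 2014, Theorem 9.21): if $X$ is a polynomial of degree at most $d$ in independent uniform signs, then

$$\|X\|_p\le(p-1)^{d/2}\|X\|_2\qquad(p\ge2).\tag{4}$$

The construction uses non-backtracking messages, as in belief propagation. It avoids a logarithmic loss by using rounds of summable cost, in the spirit of Spencer (1985). Set

$$B=1000,\quad K=\lceil\log_B\ln m\rceil,\quad\rho=m^{0.35},\quad W=\lceil m^{0.3}\rceil,\quad\Lambda=m^{0.2},\quad H=\lceil m^{0.05}\rceil.$$

Take the infinite $m$-regular tree, with edges colored so that each vertex meets each color in $[m]$ once. Let $v^i$ be the neighbor of $v$ along color $i$. The *branch* $(v,i)$ is the component of $v$ after deleting the edge $vv^i$.

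Orient the edges independently and uniformly. Let $s_i(v)=1$ if the edge $vv^i$ points away from $v$, and $s_i(v)=-1$ otherwise. Thus $s_i(v^i)=-s_i(v)$. For a family $f=(f_v)$ of functions on the cube, define

$$\Gamma_{v,i}f=s_i(v)\,\partial_if_v+s_i(v^i)\,\partial_if_{v^i}.$$

We will construct $f$ with $|f_v|=O(\sqrt m)$ such that, for each $(v,i)$, with high probability $\Gamma_{v,i}f\ge1/4$ on the entire cube.

### A.1 Messages

For $0\le k\le K$, define random functions of $z$ recursively by $b^0_{v,i}=1$ and

$$Z^k_{v,i}=\sum_{j\ne i}s_j(v)\,z_j\,b^k_{v^j,j},\qquad P^k_{v,i}=\frac{E_iZ^k_{v,i}}{\sqrt m},\qquad Q^k_{v,i}=\partial_iZ^k_{v,i},$$

$$b^k_{v,i}=B^{-2k}\sum_{l<k}\Big[(P^l_{v,i})^6+(Q^l_{v,i})^6\Big]\qquad(k\ge1).$$

The functions $b^k_{v,i}$, $P^k_{v,i}$ and $Q^k_{v,i}$ do not depend on $z_i$, and they are determined by the orientations in the branch $(v,i)$. Also $b^k_{v,i}\ge0$ and $Q^0_{v,i}=0$.

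Their degree, jointly in $z$ and the orientation signs, is at most $D_k=2\cdot7^k$, because $6D_k+2\le D_{k+1}$. Put $D=D_K$. Then $D\le14(\ln m)^{1/3}$, so $(3\ln m)^D=m^{o(1)}$.

**Lemma A.1.** *Let $F$ be one of $b^k_{v,i},P^k_{v,i},Q^k_{v,i}$. Then $\|F(z)\|_2$ does not depend on $z$, and for every $I\subseteq[m]$,*

$$\|\partial_IF(z)\|_2\le(2D_k/m)^{|I|/2}\|F(z)\|_2.$$

*Proof.* Write $F=\sum_{S\subseteq[m]\setminus i}F_S\prod_{j\in S}z_j$, with random coefficients $F_S$.

Reverse all edges of color $j$ and negate $z_j$. By induction, this fixes every $Z$, $P$ and $b$. It negates $Q^k_{v,i}$ when $j=i$ and fixes it otherwise. So for $j\ne i$, reversing color $j$ negates $F_S$ if $j\in S$ and fixes it if $j\notin S$. The coefficients are therefore orthogonal, and

$$\|\partial_IF(z)\|_2^2=\sum_{S\supseteq I}\|F_S\|_2^2.$$

By symmetry among the colors other than $i$, $\|F_S\|_2$ depends only on $|S|$. For $d\le D_k$, the fraction of $d$-subsets of $[m]\setminus i$ that contain $I$ is at most $(D_k/(m-1))^{|I|}$. ∎

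Call a point $y$ *regular* for $(v,i)$ if

$$|F(y)|\le2\ln m\quad\text{and}\quad|\partial_jF(y)|\le2m^{-0.4}$$

for all $j\in[m]$ and all $F\in\{P^k_{v,i},Q^k_{v,i}:k\le K\}$.

**Lemma A.2.** *For fixed $v,i,z$, with probability at least $1-m^{-2}$ every point within distance $2\rho$ of $z$ is regular for $(v,i)$.*

*Proof.* **Moments.** We show by induction on $k$ that

$$\|P^k_{v,i}(z)\|_p,\ \|Q^k_{v,i}(z)\|_p\le\sqrt{2p}\qquad(2\le p\le\ln m).\tag{5}$$

Both variables have the form $m^{-1/2}\sum_{j\ne i}s_j(v)\xi_j$, where

$$\xi_j=z_jE_ib^k_{v^j,j}(z)\qquad\text{or}\qquad \xi_j=\sqrt m\,z_j\partial_ib^k_{v^j,j}(z),$$

respectively. The $\xi_j$ come from disjoint branches. They are therefore independent of one another and of the signs $s_j(v)$.

We claim $\|\xi_j\|_2\le1$. This is clear for $k=0$. For $k\ge1$, the induction hypothesis with $p=12$ gives

$$\sqrt{2D_k}\,\|b^k_{v^j,j}(z)\|_2\le2\cdot7^{k/2}\cdot2k\cdot24^3\cdot B^{-2k}\le1,$$

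and the claim follows from Lemma A.1.

Let $V=\frac1m\sum_j\xi_j^2$. Then $\mathbb EV\le1$. By (4), $\mathbb E\xi_j^4\le9^D$, so $\operatorname{Var}V\le9^D/m$. Since $V$ has degree at most $2D$, another use of (4) gives

$$\|V\|_p\le1+(3p)^D/\sqrt m\le2.$$

Now condition on the $\xi_j$ and apply (4) in degree one. The $p$-th absolute moment of the sum is at most $p^{p/2}\,\mathbb EV^{p/2}\le(2p)^{p/2}$, which proves (5).

**Regularity.** Let $F$ be $P^k_{v,i}$ or $Q^k_{v,i}$, and take $p=\ln m$. By (5) and Markov's inequality,

$$\Pr[|F(z)|>\ln m]\le(2/\ln m)^{p/2}.$$

For $I\ne\emptyset$, (4), (5) and Lemma A.1 give

$$\|\partial_IF(z)\|_p\le2p^{D/2}(2D/m)^{|I|/2}\le m^{-0.45|I|}.$$

Hence $\Pr[|\partial_IF(z)|>m^{-0.4|I|}]\le m^{-0.05p|I|}$. There are at most $m^a$ sets $I$ of size $a$, and $2K+2$ functions $F$. So with probability at least $1-m^{-2}$, none of these events occurs.

In that case, let $y$ differ from $z$ on a set $J$ with $|J|\le2\rho$. Every function $G$ on the cube satisfies

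$$G(y)=\sum_{I\subseteq J}\Big(\prod_{j\in I}(-2z_j)\Big)\partial_IG(z).$$

Let $\gamma=(1+2m^{-0.4})^{2\rho}=1+o(1)$. Taking $G=F$ gives $|F(y)|\le\ln m+\gamma-1$. Taking $G=\partial_jF$ gives $|\partial_jF(y)|\le\gamma m^{-0.4}$. ∎

Let $X^0_{v,i}$ be the set of points within distance $\rho$ of a point that is not regular for $(v,i)$. This set is determined by the branch $(v,i)$ and is invariant under flipping $z_i$. By Lemma A.2,

$$\Pr[\operatorname{dist}(z,X^0_{v,i})\le\rho]\le m^{-2}.\tag{6}$$

### A.2 A Correction That Works at Most Coalitions

**Lemma A.3.** *There is a family $r=(r_v)$ with $|r_v|\le3B\sqrt m$ such that $\Gamma_{v,i}r\ge-\Lambda$ everywhere and $\Gamma_{v,i}r\ge\frac12$ outside $X^0_{v,i}\cup X^0_{v^i,i}$.*

*Proof.* Define

$$Y^k_v=\sum_{j=1}^ms_j(v)\,z_j\,b^k_{v^j,j},\qquad g_v=\sum_{k=0}^KB^{-3k}\operatorname{clip}_{2B^{k+1}\sqrt m}(Y^k_v),$$

and let $r_v$ be the usual Lipschitz envelope

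$$r_v(z)=\min_y\big[g_v(y)+\Lambda\operatorname{dist}(y,z)\big].$$

Summing a geometric series gives $|g_v|\le3B\sqrt m$, and hence $|r_v|\le3B\sqrt m$. Since $r_v$ is $\Lambda$-Lipschitz, $|\partial_ir_v|\le\Lambda/2$, so $\Gamma_{v,i}r\ge-\Lambda$.

Write $u=v^i$ and fix $z\notin X^0_{v,i}\cup X^0_{u,i}$. We use the identity

$$Y^k_v=\sqrt m\,P^k_{v,i}+z_i\big(Q^k_{v,i}+s_i(v)\,b^k_{u,i}\big).\tag{7}$$

Within distance $\rho$ of $z$, regularity bounds the expression in parentheses by $2\ln m+2K(2\ln m)^6=m^{o(1)}$.

**The envelope agrees with $g$.** In this ball, (7) shows that $Y^k_v$ changes by at most $5m^{0.1}$ along a cube edge. So $g_v$ changes by at most $6m^{0.1}\le\Lambda$. For $y$ outside the ball, $\Lambda\operatorname{dist}(y,z)>m^{0.55}>6B\sqrt m$. Thus $r_v(z)=g_v(z)$.

The same argument applies to $u$, and to the point obtained by flipping $z_i$. It therefore suffices to show $\Gamma_{v,i}g(z)\ge\frac12$.

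**One round outweighs all errors.** Clipping is nondecreasing and $1$-Lipschitz. By (7), round $k$ contributes

$$B^{-3k}\,\theta_{v,k}\big(b^k_{u,i}(z)+s_i(v)Q^k_{v,i}(z)\big)$$

to $s_i(v)\partial_ig_v(z)$, for some $\theta_{v,k}\in[0,1]$. We may take $\theta_{v,k}=1$ if $Y^k_v$ is unclipped for both values of $z_i$. The same holds with $u$ and $v$ exchanged.

Let $M_k$ be the largest of $|P^l_{w,i}(z)|$ and $|Q^l_{w,i}(z)|$ over $l\le k$ and $w\in\{u,v\}$. We have $M_K\le2\ln m<B^{K+1}$. Let $\kappa\in\{0,\dots,K\}$ be the least index such that

$$M_k<B^{k+1}\quad\text{for all }\kappa\le k\le K.$$

If $\kappa\ge1$, minimality gives $M_{\kappa-1}\ge B^\kappa$. By the definition of $b^\kappa$, one endpoint, say $u$, then has $b^\kappa_{u,i}(z)\ge B^{4\kappa}$. This inequality also holds if $\kappa=0$.

By (7), for both values of $z_i$,

$$|Y^\kappa_v|\le B^{\kappa+1}\sqrt m+m^{o(1)}\le2B^{\kappa+1}\sqrt m.$$

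So $\theta_{v,\kappa}=1$, and the term $b^\kappa_{u,i}$ contributes at least $B^\kappa$.

All other $b$-terms are nonnegative. The $Q$-terms vanish for $k=0$. For $k\ge1$, they satisfy $|Q^k_{w,i}(z)|\le M_{\max(k,\kappa)}<B^{k+\kappa+1}$. Hence

$$\Gamma_{v,i}g(z)\ge B^\kappa-2\sum_{k\ge1}B^{-3k}B^{k+\kappa+1}=B^\kappa\Big(1-\frac{2B}{B^2-1}\Big)\ge\frac12.\qquad∎$$

### A.3 Repairing the Remaining Coalitions

For $0\le l\le20$, let $X^{l+1}_{v,i}$ consist of the points $z$ with the following property: for at least $H$ colors $j\ne i$, the set $X^l_{v^j,j}$ comes within distance $W$ of $z$, or of $z$ with coordinate $i$ flipped. Each $X^l_{v,i}$ is determined by the branch $(v,i)$ and is invariant under flipping $z_i$.

**Lemma A.4.** $\Pr[X^{21}_{v,i}\ne\emptyset]\le2^{-m}$.

*Proof.* Put

$$q_l=\sup_{v,i,z}\Pr\big[\operatorname{dist}(z,X^l_{v,i})\le\rho-l(W+1)\big].$$

The event at level $l+1$ requires the event at level $l$, at the same point $z$, in $H$ disjoint branches. Hence $q_{l+1}\le(mq_l)^H$.

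By (6), $q_0\le m^{-2}$. Inductively, $q_l\le m^{-2}$ and $q_{l+1}\le q_l^{H/2}$. Since $(H/2)^{21}\ge m$, we obtain $q_{21}\le4^{-m}$. Finally, $\rho\ge21(W+1)$, so a union bound over the $2^m$ points proves the claim. ∎

Say that the cube edge at $z$ in direction $i$ is *charged to $v$ at level $l$*, where $0\le l\le20$, if

$$z\in X^l_{v^i,i}\setminus X^{l+1}_{v,i}.$$

This does not depend on which endpoint is called $z$. Let $\chi_{v,i}(z)\in\{0,1\}$ indicate whether the edge is charged to $v$ at some level.

**Lemma A.5.** *There is a family $h=(h_v)$ with $0\le h_v\le\sqrt m$ and $s_i(v)\,\partial_ih_v\ge2\Lambda\chi_{v,i}-\frac18$ for all $v,i$.*

*Proof.* Call a path in the cube *ascending* if each step changes some $z_i$ from $-s_i(v)$ to $s_i(v)$. Its steps then have distinct directions. Give a step the weight $4\Lambda\chi_{v,i}(z)-\frac14$. Let $h_v(z)$ be the largest weight of an ascending path ending at $z$, allowing the empty path. Then $h_v\ge0$, and extending an optimal path by one step gives the derivative bound.

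Among any $W$ consecutive steps, at most $H$ are charged at a given level $l$. Otherwise, pick one such step, at $z$ in direction $i$. The others provide $H$ colors $j\ne i$ with $\operatorname{dist}(z,X^l_{v^j,j})\le W$. This puts $z$ in $X^{l+1}_{v,i}$, a contradiction.

So a full block of $W$ steps has weight at most $84\Lambda H-W/4\le0$, and a shorter block has weight at most $84\Lambda H$. Thus $h_v\le84\Lambda H\le\sqrt m$. ∎

### A.4 The Games

Let $f_v=r_v+h_v$, so that $\operatorname{osc}(f_v)\le(6B+1)\sqrt m$. Fix $v$ and $i$, and write $u=v^i$. By Lemma A.4, with probability at least $1-2^{1-m}$ both $X^{21}_{v,i}$ and $X^{21}_{u,i}$ are empty. On this event, we claim that $\Gamma_{v,i}f(z)\ge\frac14$ for every $z$.

- If $z\notin X^0_{v,i}\cup X^0_{u,i}$, Lemmas A.3 and A.5 give $\Gamma_{v,i}f(z)\ge\frac12-\frac14$.
- Otherwise, take the largest $l$ with $z\in X^l_{v,i}\cup X^l_{u,i}$. Then $l\le20$, so the cube edge is charged to $u$ or to $v$. The same lemmas give $\Gamma_{v,i}f(z)\ge-\Lambda+2\Lambda-\frac14\ge\frac14$.

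Finally, define

$$U_v(z)=\tfrac12\langle\mathbf s(v),z\rangle-4f_v(z).$$

The first term is the additive game $\mathbf s(v)$ up to a constant. So for every orientation,

$$\operatorname{osc}(U_v-\mathbf s(v))\le4(6B+1)\sqrt m\le25000\sqrt m.$$

On the event above, $\Gamma_{v,i}U=1-4\Gamma_{v,i}f\le0$. If also $s_i(v)=1$, then $s_i(u)=-1$, and this inequality reads $\Delta_iU_v\le\Delta_iU_u$. The two events hold together with probability at least $\frac12-2^{1-m}$.

Each pair $(\mathbf s(v),U_v)$ depends on finitely many orientations. Color-preserving automorphisms of the tree act transitively on its vertices, preserve the law of the orientation, and commute with the construction. Hence $(\mathbf s(v),U_v)$ and $(\mathbf s(u),U_u)$ have the same law. This is the coupling required in (3), and Proposition 4.3 follows. ∎
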